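# Limits of Density Consistency closures in the inverse Ising problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Density Consistency (DC) approximation expresses Ising couplings through first and second moments, once a set of closure equations has been chosen. We study how much can be gained from this choice. We consider all continuous, size-independent pairwise closures whose Gaussian covariance is always positive definite, and apply them to exact Gibbs moments.

On the periodic square-lattice antiferromagnet in a nonzero uniform field, every such closure has a relative error that diverges with the number $N$ of spins throughout the ordered phase. Deep in that phase the error grows like $\sqrt N$, and we find the smallest attainable prefactor. Naive mean field has bounded error on the same data.

At zero field there is a sharp threshold. The closures whose error per spin stays bounded, at every fixed bound on the interaction strength, form an explicit family indexed by a variance $0<s\le1/\sqrt3$. They remove only the fraction $s$ of the leading indirect coupling. The DC closure, which has $s=1$, is not among them.

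## I. Introduction and related work

The inverse Ising problem asks for the interactions that produced given magnetizations and correlations. Closed formulas based on one matrix inversion are widely used for it, because their cost is small and independent of the temperature [1].

Braunstein, Catania, Dall'Asta and Muntoni [2] obtained a family of such formulas from the Density Consistency scheme of [3]. Each pair of spins is treated exactly, and the rest of the system is replaced by a Gaussian whose covariance is fixed by *closure equations*. One closure, called EP, gives the couplings of Sessak and Monasson (SM) [4]. Another, the DC closure, often performs better in simulations at low temperature. The authors suggest that other closures may improve the inference further.

Some limitations of individual formulas are known. Sessak and Monasson observed small spurious couplings between distant spins of a chain, and noted that their expansion is not designed for coexisting phases [4]. Weak-coupling errors of related schemes were computed in [5]. Low-temperature failures of mean-field methods have been studied numerically, and can be reduced by clustering the samples [6, 7]. Rigorous obstructions are known for Bethe learning [8] and for specific graph-selection algorithms [9]. Accurate inversion of the moments is also intractable in general unless RP = NP [10, 11]. These results do not say what the best closure can achieve.

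The present work optimizes over all continuous pairwise closures that are independent of $N$ and always define a Gaussian. We call these closures *admissible*. Our requirement is weak: at bounded interaction strength, the squared error per spin should stay bounded as $N$ grows. We call this *stability*. Naive mean field is stable. We prove that no admissible closure is stable when fields are allowed, and we find all the stable ones at zero field. For a mean-field antiferromagnet, we also prove a lower bound for every Gaussian covariance that respects the symmetries of the data.

The main tool is a version of Schoenberg's theorem [12] for covariances of biased binary variables. Its proof follows the classical route through absolute monotonicity [13, 14]. Expansions with positive definite kernels as coefficients appear in [15], and related kernels on a fixed hypercube are analyzed in [16].

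Section II fixes the setting. Section III describes the admissible closures and their error. Section IV contains the lower bounds and the zero-field threshold, and Section V discusses their scope. The longer proofs are in the appendices.

## II. Problem Setup

Consider spins $\sigma\in\{\pm1\}^N$ with law

$$p(\sigma)\propto\exp\Big(\sum_{i<j}J_{ij}\sigma_i\sigma_j+\sum_ih_i\sigma_i\Big).$$

The *width* of the model is $\max_i(|h_i|+\sum_j|J_{ij}|)$. The data are its exact magnetizations $m_i$ and covariance matrix $C$. We write $L=1-m^2$, and similarly $L'$ and $L_i$. Every strictly positive law on $\{\pm1\}^N$ shares its first two moments with a unique Ising model [17, Sec. 3].

For $m,m'\in(-1,1)$, let $I(m,m')$ be the open interval of covariances $c$ on which the four logarithms below are defined. The Independent Pair coupling is

$$J^{IP}(m,m',c)=\frac14\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'\log\big[(1+\sigma m)(1+\sigma'm')+\sigma\sigma'c\big].\tag{1}$$

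Given a Gaussian covariance $\Sigma$, the general estimator of [2] is

$$\hat J_{ij}=J^{IP}(m_i,m_j,C_{ij})-(\Sigma^{-1})_{ij}-\frac{\Sigma_{ij}}{\Sigma_{ii}\Sigma_{jj}-\Sigma_{ij}^2},\qquad i\ne j.\tag{2}$$

Coupling matrices have zero diagonal. As in [2], the relative error is $\Delta_J=\|\hat J-J\|_F/\|J\|_F$.

A **closure** is a pair of continuous functions $s>0$ and $F$, independent of $N$, with $F$ symmetric in its first two arguments. It prescribes

$$\Sigma_{ii}=s(m_i),\qquad\Sigma_{ij}=F(m_i,m_j,C_{ij}).$$

The Gaussian means do not enter (2). The EP closure has $s=L$ and $F=c$. The DC closure has $s=m/\operatorname{atanh}m$ and $F=c\sqrt{ss'/(LL')}$, where $s'=s(m')$.

A closure is **admissible** if $\Sigma\succ0$ for every Ising model of every size. When $F(m,m',0)=0$, this just says that (2) is always defined. Indeed, $\Sigma\succ0$ at $J=0$, and it cannot lose positivity without becoming singular.

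An estimator is **stable** if, for every $W$, it satisfies $\|\hat J-J\|_F=O(\sqrt N)$ uniformly over models of width at most $W$.

A **zero-field closure** consists of a number $s>0$ and a continuous function $F(c)$ on $(-1,1)$. Its admissibility and stability are tested only on models with $h=0$.

## III. Admissible closures

A symmetric function $a(m,m')$ is a *positive kernel* if every finite matrix $[a(m_i,m_j)]$ is positive semidefinite.

**Theorem 1.** *A closure is admissible if and only if*

$$F(m,m',c)=\sum_{k\ge0}a_k(m,m')\,c^k,$$

*where each $a_k$ is a positive kernel and*

$$\sum_{k\ge0}a_k(m,m)L^k\le s(m),\qquad a_0(m,m)<s(m).\tag{3}$$

*In that case, $C\succeq\delta\,\mathrm{Id}$ with $\delta>0$ implies*

$$\Sigma\succeq\delta\operatorname{diag}\big(s(m_i)-a_0(m_i,m_i)\big).\tag{4}$$

*The same statements hold for zero-field closures, with $m=m'=0$.*

The proof is in Appendix A. Both EP and DC are admissible. To use (4), we need the following bound, which holds at every temperature and is proved in Appendix B.

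**Lemma 2.** *A model of width at most $W$ satisfies $C\succeq\delta_W\mathrm{Id}$, where $\delta_W^{-1}=(1+\sinh W)\cosh^2W$.*

Since $\|J\|_F\le W\sqrt N$, the naive mean-field estimator $-(C^{-1})_{ij}$ is stable.

### A. The pair residual

For an admissible closure, define

$$G=\frac{F}{ss'-F^2},\qquad\varphi=J^{IP}-G.$$

At width at most $W$ we have $|m_i|\le\tanh W$. Continuity, (4) and Lemma 2 then bound the operator norm of $\Sigma^{-1}$ independently of $N$. Consequently

$$\|\hat J-J\|_F=\Big(\sum_{i\ne j}\varphi(m_i,m_j,C_{ij})^2\Big)^{1/2}+O(\sqrt N),\tag{5}$$

with a constant that depends only on $W$ and the closure. Thus the matrix inverse cannot cancel a residual of order one on order $N^2$ pairs.

At equal magnetizations, $G=\sum_{r\ge0}F^{2r+1}/s^{2r+2}$ has nonnegative Taylor coefficients in $c$. Hence $G(m,m,c)+G(m,m,-c)\ge0$. The Independent Pair term has the opposite property. When $\pm c\in I(m,m)$, formula (1) gives

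$$J^{IP}(m,m,c)+J^{IP}(m,m,-c)=-2\kappa(m,c),$$

$$\kappa(m,c)=-\frac18\log\Big(1-\frac{16m^2c^2}{(L^2-c^2)^2}\Big).\tag{6}$$

Every admissible closure therefore satisfies

$$\varphi(m,m,c)+\varphi(m,m,-c)\le-2\kappa(m,c),\tag{7}$$

and $\kappa(m,c)>0$ whenever $mc\ne0$.

### B. Relation with the Sessak–Monasson approximation

The EP couplings are correct through third order at weak coupling [4]. No other admissible closure has this property.

**Proposition 3.** *Suppose an admissible closure satisfies $\hat J-J=o(\|J\|^3)$ as $J\to0$, for $N\le4$ and all fixed magnetizations. Then it is the EP closure.*

*Proof.* For three independent spins of magnetization $m$, put $a=a_0(m,m)/s(m)$. Formula (2) gives

$$\hat J_{12}=-\frac{a^2}{s(1-a^2)(1+2a)}.$$

Thus $a_0(m,m)=0$. A positive kernel with zero diagonal vanishes, so $a_0\equiv0$.

Let $\mathrm{Id}+E$ be the correlation matrix of $\Sigma$. If a pair of spins has Pearson correlation $r$, its entry of $E$ is $\eta r+O(r^2)$, where $\eta=a_1\sqrt{LL'/(ss')}$. Expanding the inverse gives

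$$\hat J_{ij}=J^{IP}_{ij}-\frac{(E^2)_{ij}-(E^3)_{ij}}{\sqrt{s(m_i)s(m_j)}}+O\big(|E_{ij}|^3+\|E\|^4\big).$$

Take Ising chains with Pearson correlation $r$ between neighbors. These correlations multiply along the chain. For magnetizations $(m,m',m)$ we obtain

$$\hat J_{13}=\Big(\frac1L-\frac{\eta(m,m')^2}{s(m)}\Big)r^2+O(r^3),\tag{8}$$

so $\eta(m,m')^2=s(m)/L$. For four spins of equal magnetization it follows that

$$\hat J_{14}=\Big(\frac1L-\frac{2\eta^2-\eta^3}{s}\Big)r^3+O(r^4)=\frac{\eta-1}{L}\,r^3+O(r^4).$$

Hence $\eta(m,m)=1$, $s=L$ and $a_1(m,m)=1$. Condition (3) now forces $a_k\equiv0$ for $k\ge2$. Finally, $a_1(m,m')^2=1$, and continuity gives $a_1\equiv1$. ∎

## IV. Results

The lattice models below have nearest-neighbor couplings on the torus $(\mathbb Z/\ell\mathbb Z)^2$, with $\ell$ even and $N=\ell^2$.

We use a theorem of Georgii and Higuchi [18]. For the zero-field ferromagnet and for the antiferromagnet in a uniform field on $\mathbb Z^2$, every periodic Gibbs measure is a mixture of the maximal and minimal Gibbs measures $\mu^\pm$. These two measures are tail trivial. For the antiferromagnet, the order refers to the staggered spins $\tau_x=\varepsilon_x\sigma_x$, where $\varepsilon_x=(-1)^{x_1+x_2}$.

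The measures $\mu^\pm$ are exchanged by spin flip in the ferromagnet, and by a unit translation in the antiferromagnet. In both cases the torus measures therefore converge locally to $\mu=(\mu^++\mu^-)/2$.

### A. Reconstruction of the antiferromagnet in a field

Let the couplings be $-\beta<0$ and the field be $h>0$. Write

$$\mu^\pm(\sigma_x)=m\pm\varepsilon_xm_s,\qquad c=m_s^2.$$

The model is *ordered* if $\mu^+\ne\mu^-$, or equivalently $c>0$.

**Theorem 4.**

*(a) If the antiferromagnet is ordered, every admissible closure has $\Delta_J\to\infty$ as $\ell\to\infty$.*

*(b) If $0<h\le4\beta-10$, the model is ordered, $\Delta_J/\sqrt N$ converges for every admissible closure, and*

$$\min_{\text{admissible closures}}\ \lim_{\ell\to\infty}\frac{\Delta_J}{\sqrt N}=\frac{\kappa(m,c)}{2\beta}>0.$$

*In particular, no admissible closure is stable when fields are allowed.*

*Proof.* The torus magnetization vanishes at zero field, and its derivative in the field is $\mathbf1^TC\mathbf1/N$. Lemma 2 gives $m\ge h\,\delta_{4\beta+h}>0$. Moreover, $|m\pm m_s|<1$ implies $\pm c\in I(m,m)$. Put $\varphi_\pm=\varphi(m,m,\pm c)$. By (7),

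$$\tfrac12(\varphi_+^2+\varphi_-^2)\ge\kappa(m,c)^2>0.\tag{9}$$

Translation invariance and Fatou's lemma give

$$\liminf_{\ell\to\infty}\frac1N\sum_{x\ne y}\varphi(m_x,m_y,C_{xy})^2\ \ge\sum_{y\in\mathbb Z^2\setminus\{0\}}\varphi\big(m,m,\operatorname{Cov}_\mu(\sigma_0,\sigma_y)\big)^2.$$

By tail triviality, $\operatorname{Cov}_\mu(\sigma_0,\sigma_y)-\varepsilon_yc\to0$ as $|y|\to\infty$. The series therefore diverges by (9). Since $\|J\|_F=2\beta\sqrt N$, part (a) follows from (5).

Under the hypothesis of (b), Appendix B proves that the model is ordered and that

$$N^{-2}\sum_{x,y}|C_{xy}-\varepsilon_x\varepsilon_yc|\to0.\tag{10}$$

Bounded width keeps all two-spin probabilities away from zero, so the arguments of $\varphi$ stay in a compact subset of its domain. Thus (5) and (10) give

$$\frac{\Delta_J}{\sqrt N}\to\frac1{2\beta}\sqrt{\frac{\varphi_+^2+\varphi_-^2}{2}}\ \ge\ \frac{\kappa(m,c)}{2\beta}.$$

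To attain the bound, take $\Sigma=\lambda C$, which is admissible for every $\lambda>0$. Its pair term $G(m,m,c)=c/[\lambda(L^2-c^2)]$ is odd in $c$. Choose $\lambda$ so that this term equals the positive number

$$\tfrac12\big[J^{IP}(m,m,c)-J^{IP}(m,m,-c)\big].$$

Then $\varphi_+=\varphi_-=-\kappa(m,c)$. ∎

The lower bound holds even for a closure chosen with knowledge of $\beta$ and $h$. Naive mean field has $\Delta_J=O(1)$ on the same models.

### B. Reconstruction with an arbitrary symmetric Gaussian

One could let $\Sigma$ depend on $N$ and on all the data, for instance through an iteration or a trained map. If the rule commutes with relabeling of the spins, then $\Sigma$ inherits the permutation symmetries of the model. This already suffices for a lower bound.

Take two blocks of $n$ spins, so that $N=2n$. The couplings are $-\beta/n$ between the blocks and zero within them. Fix $\beta>1$ and a sufficiently small uniform field $h>0$.

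**Theorem 5.** *The magnetization tends to some $m>0$. The covariances within and between blocks tend to $c$ and $-c$, for some $c>0$. For each $n$, let $\Sigma$ be any positive definite matrix invariant under permutations within blocks and under exchange of the blocks. Then (2) satisfies*

$$\liminf_{n\to\infty}\frac{\Delta_J}{N}\ge\frac{\kappa(m,c)}{\sqrt2\,\beta}>0.$$

The proof is in Appendix C.

### C. Reconstruction at zero field

At $m=0$ the obstruction (7) disappears, and one can try to make the residual vanish. Writing $F=sf$ with $|f|<1$, the equation $\varphi=0$ becomes $f/(1-f^2)=s\operatorname{atanh}c$. Its solution is

$$f(c)=\frac{2s\operatorname{atanh}c}{1+\sqrt{1+4s^2\operatorname{atanh}^2c}}=sc+s\Big(\frac13-s^2\Big)c^3+\cdots.\tag{11}$$

By Theorem 1, admissibility requires $s^2\le1/3$. Appendix D shows that the higher coefficients impose no further restriction.

**Lemma 6.** *For $0<s\le1/\sqrt3$, the function (11) is analytic in the unit disc and all its Taylor coefficients are nonnegative.*

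**Theorem 7.** *For a zero-field closure, the following are equivalent.*

1. *It is admissible and stable.*
2. *It is admissible, and for each $\beta>0$ its error $\Delta_J$ stays bounded as $\ell\to\infty$ on the zero-field square-lattice ferromagnet with couplings $\beta$.*
3. *It has $0<s\le1/\sqrt3$ and $F=sf$, with $f$ given by (11).*

*These closures give $\hat J_{ij}=-(\Sigma^{-1})_{ij}$. On a three-spin chain with neighbor correlations $r\to0$, they assign to the missing edge the coupling*

$$\hat J_{13}=(1-s)r^2+O(r^3).\tag{12}$$

*Proof.* Clearly 1 implies 2.

Assume 2. The Fatou argument of Theorem 4 shows that $\varphi(0,0,m_*^2)=0$ whenever $m_*>0$ is the spontaneous magnetization at some $\beta$. By the Onsager–Yang formula $m_*=(1-\sinh^{-4}2\beta)^{1/8}$ [19], these values cover $(0,1)$. By Theorem 1, $\varphi$ is analytic on $(-1,1)$, so it vanishes identically. This gives (11), and nonnegativity of the cubic coefficient gives 3.

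Assume 3. The coefficients of $f$ are nonnegative by Lemma 6. Their sum is $f(1^-)=1$, and $f(0)=0$. Theorem 1 gives admissibility, and (5) with $\varphi=0$ gives stability.

Finally, $a_1=s^2$ and $\eta=s$, so (12) follows from (8). ∎

The Independent Pair estimate for the missing edge is $r^2+O(r^6)$, and DC cancels this leading term completely. A stable admissible closure cancels at most the fraction $1/\sqrt3\approx0.577$ of it, and this fraction is attained.

These closures also have a direct interpretation. DC makes each one-site Gaussian marginal proportional to the spin marginal on $\{\pm1\}$. At zero field, $\varphi=0$ imposes the same matching on $\{\pm1\}^2$. For admissible closures, stability is therefore equivalent to density consistency on pairs.

## V. Conclusions

Third-order accuracy at weak coupling singles out EP among the admissible closures. Stability is impossible when fields are allowed. At zero field, stability singles out the family (11), which is incompatible with second-order accuracy. An estimator that is stable in a field must therefore leave the class considered here. By Theorem 5, replacing $\Sigma$ with a more elaborate positive definite function of the data does not suffice, as long as the rule commutes with relabeling.

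The lower bounds concern couplings inferred from the moments of the full Gibbs measure, which averages over coexisting phases. They do not apply to samples first separated by phase, as in [7], or to inference on a known graph. Stability is also weaker than accuracy: we do not claim that (11) improves on DC for the small systems simulated in [2].

## Appendix A: Classification of the closures

We prove Theorem 1.

**Sufficiency.** Put $A_k=[a_k(m_i,m_j)]$, and let $\circ$ denote the entrywise product. Suppose $C\succeq\delta\,\mathrm{Id}$, so that $\delta\le1$. For $k\ge1$, the Schur product theorem gives

$$A_k\circ C^{\circ k}\succeq\delta\,(A_k\circ C^{\circ(k-1)})\circ\mathrm{Id}\succeq\delta\operatorname{diag}\big(a_k(m_i,m_i)L_i^k\big).$$

Now

$$\Sigma=\sum_kA_k\circ C^{\circ k}+\operatorname{diag}\Big(s(m_i)-\sum_ka_k(m_i,m_i)L_i^k\Big),$$

so (4) follows. Every Ising model has $C\succ0$, so the closure is admissible.

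**Necessity, step 1.** Let $u_1,\dots,u_n$ be random variables on a finite probability space, with values in $(-1,1)$, means $m_a$ and covariances $c_{ab}$. For each $a$, take $t$ spins of conditional mean $u_a$, with all $nt$ spins conditionally independent. Their law is strictly positive, so its moments are those of an Ising model. Evaluate $\Sigma$ on vectors equal to $v_a/t$ on group $a$, and let $t\to\infty$. This yields

$$[F(m_a,m_b,c_{ab})]_{a,b}\succeq0.\tag{A1}$$

**Step 2.** Adjoin independent fair signs $\xi_1,\dots,\xi_k$. For $\theta>0$ with $k\sqrt\theta<1-\max_a\|u_a\|_\infty$, apply (A1) to the variables

$$u_{a,S}=u_a+\sqrt\theta\sum_{l\in S}\xi_l,\qquad S\subseteq\{1,\dots,k\}.$$

Their means are $m_a$, and their covariances are $c_{ab}+\theta|S\cap S'|$. Use the test vector $v_a(-1)^{|S|}$. Each index $l$ contributes one forward difference $D_\theta$ of step $\theta$ in the last argument. Therefore

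$$[D_\theta^kF(m_a,m_b,c_{ab})]_{a,b}\succeq0.\tag{A2}$$

**Step 3.** Fix $0<q<1$ and $c\in q^2I(m,m')$. Choose spins $\sigma,\sigma'$ with means $m,m'$ and covariance $c/q^2$. The variables

$$u=q\sigma+(1-q)m,\qquad u'=q\sigma'+(1-q)m'$$

have variances $q^2L$ and $q^2L'$, and covariance $c$.

Write $F_m=F(m,m,\cdot)$. By (A2), $D_\theta^kF_m(q^2L)\ge0$ for small $\theta$, locally uniformly in $q$. All distributional derivatives of $F_m$ on $(0,L)$ are thus nonnegative, and in particular $F_m$ is smooth there.

Bernstein's theorem states that a function continuous on $[0,L)$, with nonnegative derivatives of all orders on $(0,L)$, is the sum of a power series with nonnegative coefficients and radius at least $L$ [14, Ch. IV]. It applies to $F_m$.

Next use the $2\times2$ determinant in (A2), divide by $\theta^{2k}$, and let $\theta\to0$. On $q^2I(m,m')$, the distributional derivatives satisfy

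$$|\partial_c^kF(m,m',c)|\le\big[F_m^{(k)}(q^2L)\,F_{m'}^{(k)}(q^2L')\big]^{1/2}\le k!\,\Lambda^{k+1}.$$

The last inequality is Cauchy's estimate, with $\Lambda$ independent of $k$ and $c$. Hence $F(m,m',\cdot)$ is real analytic on $I(m,m')$.

**Step 4.** Let $a_k(m,m')$ be its Taylor coefficients at zero. Taking constant $u_a$ in (A2) shows that each $a_k$ is a positive kernel. In particular,

$$a_k(m,m')^2\le a_k(m,m)\,a_k(m',m').$$

The Taylor series therefore converges for $|c|<\sqrt{LL'}$. This range contains $I(m,m')$, where the series equals $F$ by analyticity. Positivity for two spins gives $F_m(c)<s(m)$ on $[0,L)$, which implies (3).

For zero-field closures, use variables $u_a$ of mean zero. The matching Ising models have $h=0$, by uniqueness and spin-flip symmetry. ∎

## Appendix B: Covariance estimates

### 1. Proof of Lemma 2

We use the interaction-screening variables of [20]:

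$$Y_i=\sigma_ie^{-\sigma_iH_i},\qquad H_i=h_i+\sum_jJ_{ij}\sigma_j.$$

Given all spins except $\sigma_i$, the conditional means of $Y_i$, $Y_i\sigma_i$ and $Y_i^2$ are $0$, $1/\cosh H_i$ and $1$. Hence the matrix $\operatorname{Cov}(\sigma,Y)$ is diagonal, with entries at least $1/\cosh W$.

Given all spins except $\sigma_i$ and $\sigma_j$, the conditional mean of $Y_iY_j$ is $-4\sinh(J_{ij})/Z_2$. Here the two-spin partition function satisfies $Z_2\ge4$ by Jensen's inequality. The absolute row sums of $\operatorname{Cov}(Y)$ are thus at most $1+\sinh W$. By Cauchy–Schwarz,

$$\frac{\|v\|^4}{\cosh^2W}\le\operatorname{Cov}(v\cdot\sigma,v\cdot Y)^2\le(v^TCv)(1+\sinh W)\|v\|^2.\qquad∎$$

### 2. Proof of (10)

This is a Peierls–chessboard argument of the type used in [21]. Assign to each plaquette the energy

$$\frac\beta2\sum_{\text{edges}}\sigma_x\sigma_y-\frac h4\sum_{\text{sites}}\sigma_x.$$

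Call a plaquette *bad* if $\tau$ is not constant on it. Each of the 14 bad patterns exceeds the minimum energy by at least $2\beta-h/2\ge5$.

The torus measure is reflection positive across lines of sites. The chessboard estimate [21, 22] bounds the probability of prescribed patterns on distinct plaquettes by a product of one factor per pattern. That factor is the $N$-th root of the probability that the pattern, repeated by reflection, fills the torus. It is at most $e^{-5}$ for a bad pattern. Thus $n$ given plaquettes are all bad with probability at most $z^n$, where $z=14e^{-5}<0.1$.

A *contour* is a simple dual cycle that crosses only edges with $\tau_x\ne\tau_y$. A contour of length $n$ visits $n$ bad plaquettes. At most $n3^n$ cycles of length $n$ surround a given site, and $\sum_{n\ge4}n(3z)^n<1$. So under $\mu$ the origin has positive probability of lying in an infinite cluster of constant $\tau$. Translation symmetry, monotonicity and tail triviality then show that $\mu^\pm$ almost surely has an infinite cluster with $\tau=\pm1$.

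Let $B_r(x)$ be the box of radius $r$ around $x$. Let $A_x^\pm$ be the event that a path with $\tau=\pm1$ joins $B_r(x)$ to the outside of $B_{2r}(x)$. We have shown that $\mu^\pm(A_x^\pm)\to1$ as $r\to\infty$.

On the torus, the dual edges between unequal values of $\tau$ decompose into contours. Suppose $A_x^+$ and $A_y^-$ both occur. Either some contour has length at least $\ell$, or all contours are contractible. In the second case, parity of crossings shows that one contour separates the two paths, and hence surrounds one of them. Uniformly in $x$ and $y$, including $x=y$,

$$p(A_x^+\cap A_y^-)\le2(2r+1)^2\sum_{n\ge r}n(3z)^n+2\ell^2\sum_{n\ge\ell}(3z)^n=o(1).$$

Here and below, $o(1)$ refers to $\ell\to\infty$ followed by $r\to\infty$.

Put $\chi_x=\mathbf 1_{A_x^+}-\mathbf 1_{A_x^-}$. It follows that $\mu^\pm(\chi_x=\pm1)\to1$, so $\mu^+\ne\mu^-$. It also follows that $p(\chi_x\chi_y=1)=1-o(1)$, uniformly in $x$ and $y$.

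Let $\psi_x$ be the conditional mean of $\sigma_x$ given the spins outside $B_r(x)$. By backward martingale convergence, $\psi_x\to m\pm\varepsilon_xm_s$ in $L^1(\mu^\pm)$. Since $\psi_x$ and $\chi_x$ are local functions, the torus expectations satisfy

$$\mathbb E\,|\psi_x-m-\varepsilon_xm_s\chi_x|=o(1).$$

When $x$ and $y$ are at sup-distance greater than $2r+1$, the Markov property gives

$$C_{xy}=\operatorname{Cov}(\psi_x,\psi_y)=\varepsilon_x\varepsilon_ym_s^2+o(1).$$

This proves (10). ∎

## Appendix C: Proof of Theorem 5

**The data.** By Stirling's formula, the two block magnetizations concentrate on the maximizers of

$$-\beta uv+h(u+v)+S(u)+S(v),$$

where $S(u)$ is the entropy of a spin of mean $u$. At $h=0$, the inequality $-uv\le(u^2+v^2)/2$ shows that the maximizers are $\pm(u_*,-u_*)$, where $u_*=\tanh\beta u_*>0$. They are nondegenerate because $\beta(1-u_*^2)<1$.

For small $h$ there are therefore exactly two maximizers, $(m\pm m_s,m\mp m_s)$. They lie in $(-1,1)^2$ and have $m_s>0$. Symmetry gives the stated covariance limits with $c=m_s^2$. Lemma 2 gives $m>0$, as in Theorem 4.

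**The Gaussian terms.** By symmetry, $\Sigma$ has diagonal entries $s$, entries $sa$ within blocks, and entries $sb$ between blocks. Put

$$d=1-a,\qquad x_\pm=a\pm b,\qquad\lambda_\pm=d+nx_\pm.$$

The eigenvalues of $\Sigma/s$ are $d$ and $\lambda_\pm$, so these numbers are positive.

Let $P_1$ and $P_2$ be the values of $J^{IP}-\hat J$ within and between blocks. Diagonalizing $\Sigma$ gives

$$Q_\pm:=s(P_1\pm P_2)=x_\pm\Big(R_\pm-\frac1{d\lambda_\pm}\Big),\qquad R_\pm=\frac{1\mp ab}{(1-a^2)(1-b^2)}>0.$$

We claim that, for large $n$ and uniformly in $\Sigma$,

$$Q_+\ge-O(n^{-1/2})\,(Q_++Q_-),\qquad Q_++Q_-\ge0.\tag{C1}$$

*Case $a\ge n^{-1/2}$.* Since $x_\pm/\lambda_\pm<1/n$,

$$Q_++Q_-\ge\frac{2a}{1-a^2}-\frac2{nd}\ge\frac{a-2/n}{d}.$$

If $x_+\ge0$, then $Q_+\ge-1/(nd)$. If $x_+<0$, then $|x_+|<d/n$ and $1-|b|=d-|x_+|\ge d/2$. Thus $R_+\le4/d^2$ and $Q_+\ge x_+R_+\ge-4/(nd)$. In both subcases (C1) follows.

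*Case $a<n^{-1/2}$.* We have $x_\pm>-2/n$ and $x_++x_-=2a$. Hence

$$\rho:=\max|x_\pm|=|a|+|b|=O(n^{-1/2}).$$

Write

$$Q_\pm=x_\pm(R_\pm-d^{-2})+\frac{nx_\pm^2}{d^2\lambda_\pm}.$$

The first term is $O(\rho^2)$ and the second is nonnegative. For the sign attaining $\rho$, the second term is at least a constant times $\sqrt n\,\rho^2$. This proves (C1).

**The error.** By (C1), $P_1+P_2\ge-\epsilon_nP_1$ for a sequence $\epsilon_n\to0$. Together with (6), this shows that the inferred couplings within and between blocks satisfy

$$(1+\epsilon_n)\hat J_1+\hat J_2\le-2\kappa(m,c)+o(1).$$

Hence $(\hat J_1^2+\hat J_2^2)/2\ge\kappa(m,c)^2-o(1)$. Since $\|J\|_F=\sqrt2\,\beta$, the theorem follows. ∎

## Appendix D: Proof of Lemma 6

The map $\operatorname{atanh}$ sends the unit disc onto the strip $|\operatorname{Im}w|<\pi/4$. Since $s<2/\pi$, this strip avoids the branch cuts of the square root in (11). So $f$ is analytic in the disc. It is odd, and we write $f=\sum_{n\text{ odd}}f_nc^n$.

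### 1. An integral formula

For $c$ in the first quadrant, write

$$2s\operatorname{atanh}c=\sinh(a+ib),\qquad a\ge0,\quad0\le b\le\pi/2.$$

Then

$$f=\tanh\frac{a+ib}2=\frac{\sinh a+i\sin b}{\cosh a+\cos b}.$$

This function is holomorphic in the open quadrant, continuous up to its boundary, and bounded by one. Define

$$A(x)=\operatorname{Im}f(x+i0),\qquad B(x)=\operatorname{Re}f(0^++ix).$$

Both functions are nonnegative, and both vanish for $x<1$.

Integrate $f(c)c^{-n-1}$ around the quadrant with a small disc at zero removed, and take imaginary parts. For odd $n$, the small arc contributes $-\pi f_n/2$ and the arc at infinity contributes nothing. Thus

$$\frac\pi2f_n=\int_1^\infty\big[A(x)+(-1)^{(n-1)/2}B(x)\big]x^{-n-1}\,dx.\tag{D1}$$

Only $n\equiv3\pmod4$ needs further work.

For $x>1$, put

$$\gamma=\pi s,\qquad\alpha=\arctan x,\qquad v=\frac12\log\frac{x+1}{x-1}.$$

On the imaginary axis,

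$$B(x)=\sqrt{\max\{0,\ 1-(2s\alpha)^{-2}\}}.$$

If $\gamma\le1$, then $B=0$ and we are done. Assume $\gamma>1$.

On the real axis, $\sinh a\cos b=2sv$ and $\cosh a\sin b=\gamma$. With $T=\cosh a\cos b$, these relations give

$$A=\frac{\gamma}{\gamma^2+T+T^2},\qquad\cosh^2a=T^2+\gamma^2,\qquad2sv=T\tanh a.\tag{D2}$$

### 2. The range $1<\gamma^2\le5/4$

If $B(x)>0$, then $\alpha>\pi/\sqrt5$, so $x>4$ and $2sv<1/5$. By (D2), $T^2/\sqrt{1+T^2}<1/5$, and hence $T<1/2$. Therefore

$$A>\frac\gamma{\gamma^2+3/4}\ge\frac12>\frac1{\sqrt5}\ge B.$$

So $A\ge B$ everywhere, and (D1) is nonnegative.

### 3. The endpoint $s=1/\sqrt3$

We show that $A-B$ changes sign exactly once. For $\alpha\le\sqrt3/2$, we have $B=0<A$. For $\alpha\ge\pi/3$,

$$B^2\ge1-\frac{27}{4\pi^2}>\frac3{\pi^2}\ge A^2.$$

It remains to show that $B/A$ increases for $\sqrt3/2<\alpha<\pi/3$.

From (D2),

$$0\le-\frac{d\log A}{dT}=\frac{1+2T}{\gamma^2+T+T^2}\le\frac1{\sqrt{\gamma^2-1/4}}<\frac35,$$

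$$0<\frac{dT}{dv}\le\frac{2s}{\sqrt{1-\gamma^{-2}}}<\frac32.$$

Thus $Ae^v$ increases with $v$, and so decreases with $x$.

On the other hand,

$$B^2e^{2v}=\Big(1-\frac3{4\alpha^2}\Big)\cot\Big(\alpha-\frac\pi4\Big).$$

Its logarithmic derivative in $\alpha$ has the sign of

$$\frac34\sin\Big(2\alpha-\frac\pi2\Big)-\alpha^3+\frac34\alpha.$$

This expression is concave on $[\sqrt3/2,\pi/3]$. Its endpoint values are

$$\frac34\sin\Big(\sqrt3-\frac\pi2\Big)>0,\qquad\frac38+\frac\pi4-\frac{\pi^3}{27}>0.012.$$

It is therefore positive throughout. Hence $Be^v$ increases with $x$, and so does $B/A$.

Let $x_1$ be the point where $A-B$ passes from positive to negative. For $n\ge3$,

$$\int_1^\infty(A-B)x^{-n-1}dx\ \ge\ x_1^{3-n}\int_1^\infty(A-B)x^{-4}dx=x_1^{3-n}\,\frac\pi2f_3=0.$$

The last equality follows from (11).

### 4. The range $5/4\le\gamma^2\le\pi^2/3$

At fixed $x$, the function $B$ is nondecreasing in $s$. Differentiating $f$ gives $s\,\partial_sf=f/\cosh(a+ib)$. On the real axis, the imaginary part of this expression has the sign of

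$$\cosh a\cos b-\sinh^2a=T-T^2+1-\gamma^2\le\frac54-\gamma^2\le0.$$

Thus $A-B$ is nonincreasing in $s$ on this range. The integral in (D1) is at least its value at $s=1/\sqrt3$, which is nonnegative. ∎
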